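\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bn}{\mathbf n}
\newcommand{\ii}{\mathrm i}

\title[A hidden energy for guidance by repulsion]{A hidden energy for the ``guidance by repulsion'' model with many drivers and many evaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the guidance-by-repulsion model of Ko and Zuazua, in which $M$ drivers are attracted linearly to the barycenter of $N$ interacting evaders who flee from them. Its asymptotic motion was known for $M=N=1$ with equal frictions. Although the forces are nonreciprocal, we find an energy structure in the pursuit dynamics for all $M$ and $N$, provided that the gain $\kappa$ and the frictions $\nu_d,\nu_e$ satisfy $\kappa(\nu_e-\nu_d)<\nu_e\nu_d^2$. For a class of analytic kernels, every solution then either disperses or converges to a rigid travelling formation, if there is one driver or the limiting shape of the drivers is nondegenerate.

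For the repulsive force $1/r$, the friction condition is optimal, and the critical strength of a logarithmic attraction that prevents dispersal is $N^2/(N-1)$. For this force and one driver, we give an explicit bounded feedback that sees only the barycenter. At small gains it drives a herd with a sufficiently cohesive rational kernel in a prescribed direction from almost every initial state. For a class of quadratic attractions, the gains do not depend on $N$.
\end{abstract}
\maketitle

\section{Introduction}

A dog runs toward the sheep and the sheep run away from the dog. This failure of the action-reaction law lets the whole group travel forever against friction. It also removes the usual tool for a damped particle system, since the mechanical energy no longer decreases.

The \emph{guidance-by-repulsion} model describes this situation. It was introduced for a pair of agents in \cite{EIZ} and extended to $M$ drivers and $N$ evaders by Ko and Zuazua \cite{KZ}. The theorems of \cite{KZ} concern one driver and one evader with the same friction, where the relative position solves a closed planar equation. For larger groups, their simulations suggest that the herd is often pushed along like a single evader, that it can also spread under the pressure, and that a feedback based on its barycenter can steer it. This leaves the following questions.
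\begin{itemize}
\item What is the long-time behavior with many drivers and many evaders?
\item Which unequal frictions give a stable pursuit \cite[Section 6.1]{KZ}?
\item Do the distances stay bounded above and below under time-dependent controls \cite[Section 6.2]{KZ}?
\item When is the barycenter enough information to steer the herd \cite[Sections 5 and 6.3]{KZ}?
\end{itemize}

We address them through one observation. In the frame of the drivers' barycenter, every evader feels the same inertial force. Because the drivers aim at the \emph{barycenter} of the evaders, this force is a gradient on the configuration space of the herd, up to a memory term proportional to the difference of the frictions. An explicit inequality decides whether the memory term can be absorbed into an energy. When it can, travelling formations are the critical points of a potential, and a feedback can be designed by changing that potential.

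Sections \ref{s:form} and \ref{s:rel} give the setting and the related works. The asymptotic results are stated in Section \ref{s:res} and proved in Section \ref{s:proofs}. Section \ref{s:feed} treats the feedback, and Section \ref{s:con} lists what remains open.

\subsection{Problem formulation}\label{s:form}

Let $u_{dj},u_{ei}\in\R^2$ be the positions of the drivers and the evaders, with barycenters $u_{dc}$ and $u_{ec}$. We write $(x_1,x_2)^\perp=(-x_2,x_1)$ and sometimes identify $\R^2$ with $\mathbb C$. The model is
\begin{equation}\label{model}
\begin{aligned}
\ddot u_{dj}+\nu_d\dot u_{dj}&=-\kappa^p(u_{dj}-u_{ec})+\kappa^c(u_{dj}-u_{ec})^\perp
+\frac1M\sum_{l\ne j}\psi_d(|u_{dj}-u_{dl}|)(u_{dj}-u_{dl}),\\
\ddot u_{ei}+\nu_e\dot u_{ei}&=\frac1M\sum_{j}f_e(|u_{ei}-u_{dj}|)(u_{ei}-u_{dj})
+\frac1N\sum_{k\ne i}\psi_e(|u_{ek}-u_{ei}|)(u_{ek}-u_{ei}).
\end{aligned}
\end{equation}
Here $\nu_d,\nu_e>0$, and the controls $\kappa^p,\kappa^c$ are common to all drivers. The pursuit kernel $f_d$ of \cite{KZ} is set to $1$, as in their simulations. Positive $\psi_e$ means attraction. This follows the description of the forces in \cite{KZ}, whose displayed system carries the opposite sign. The \emph{pursuit mode} is $\kappa^p\equiv\kappa>0$, $\kappa^c\equiv0$.

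We assume the following throughout.
\begin{itemize}
\item[(A1)] $f_e$ and $\psi_d$ are nonnegative and real analytic on $(0,\infty)$, and $\int_0^1rf_e\,dr=\int_0^1r\psi_d\,dr=\infty$. As $r\to\infty$, $f_e(r)=O(r^{-2})$ and $\psi_d(r)\to0$.
\item[(A2)] $\psi_e$ is real analytic on $(0,\infty)$ and nonnegative for large $r$. There is $w\ge0$ with $w'(r)=r\psi_e(r)$ and $r|w'|\le C(1+w)$. Either $w(r)\to\infty$ as $r\to0$ (the \emph{singular} case), or $x\mapsto w(|x|)$ is analytic on $\R^2$ (the \emph{regular} case).
\end{itemize}
These conditions allow $\psi_e\equiv0$, and they hold for the kernels simulated in \cite{KZ}:
\begin{equation}\label{kz}
f_e(r)=r^{-2},\qquad \psi_d(r)=\tfrac12r^{-4},\qquad \psi_e(r)=10^{-1}r^{-2}-10^{-3}r^{-4}.
\end{equation}
The \emph{singular distances} are those between a driver and any other agent and, in the singular case, those between two evaders. They are always assumed positive at $t=0$. We set
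\[
\eta_j=u_{dj}-u_{dc},\qquad z_i=u_{ei}-u_{dc},\qquad z_c=u_{ec}-u_{dc},\qquad d=\max_{i,k}|z_i-z_k|.
\]

\begin{definition}
A \emph{travelling formation} is a solution of \eqref{model} in which all agents have the same constant velocity, possibly zero. Its \emph{shape} is the constant $(\eta,z)$. A solution \emph{converges} to it if $(\eta(t),z(t))$ tends to that shape and every velocity tends to that velocity. A solution \emph{disperses} if $d(t)\to\infty$.
\end{definition}

\subsection{Related works on the herding problem}\label{s:rel}

\begin{itemize}
\item The closest work is \cite{KZ}. For $M=N=1$, $\nu_d=\nu_e$ and constant controls, it establishes uniform bounds and convergence to linear or circular motion. The separation of a pair in the earlier model is discussed in \cite[Appendix B]{EIZ}.
\item Chen and Kolokolnikov \cite{CK} analyze special states of a first-order predator-swarm model, including a ring that surrounds the predator. Herding strategies for cohesive flocks are compared numerically in \cite{RGHGM}. Singh and Chakraborty \cite{SC} prove local stability of limit cycles for first-order noninteracting evaders and one circling herder.
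\item First-order singular particle systems are exactly controllable through one particle \cite{DG,MNR}. Those controls are planned from the full configuration and have no prescribed bound.
\item Nonreciprocal pair forces have a pseudo-Hamiltonian form when action and reaction are in a constant ratio \cite{Ivlev}, which fails in \eqref{model}. Transitions to rotating states are a known feature of nonreciprocal systems \cite{FHLV}.
\end{itemize}

We know of no earlier global convergence theorem for \eqref{model} with several evaders. Several of our tools are classical. The convergence argument is that of Haraux and Jendoubi \cite{HJ}, with a decaying source as in \cite{CJ}. The storage term for the memory is in the spirit of negative-imaginary systems \cite{LP}. Unstable states are discarded as in \cite{PP}, and the corrector in Section \ref{s:td} adapts the one of Lu and Mattingly \cite{LM}.

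\section{The model with many drivers and many evaders}\label{s:res}

\subsection{Global well-posedness and asymptotic motion}

In the pursuit mode, the shape of the drivers solves a closed equation:
\begin{equation}\label{drivers}
\ddot\eta+\nu_d\dot\eta+\nabla V_d(\eta)=0,\qquad
V_d(\eta)=\frac\kappa2\sum_j|\eta_j|^2+\frac1M\sum_{j<l}\int_{|\eta_j-\eta_l|}^1r\psi_d(r)\,dr.
\end{equation}
We call a critical point $\eta$ \emph{nondegenerate} if the kernel of $D^2V_d(\eta)$ is spanned by the rotation $(\eta_j^\perp)_j$. This is automatic for $M=1$. It is also automatic for $M=2$ when $\psi_d'<0$, as in \eqref{kz}, because the second derivative in the mutual distance $r$ is then $-r\psi_d'(r)/2>0$.

\begin{theorem}\label{T1}
Let $M,N\ge1$, and consider the pursuit mode with
\begin{equation}\label{friction}
\kappa(\nu_e-\nu_d)<\nu_e\nu_d^2 .
\end{equation}
Every solution is global, and $\eta(t)$ tends to a critical point $\eta^\infty$ of $V_d$. Moreover:
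\begin{enumerate}
\item If $\eta^\infty$ is nondegenerate, the solution either converges to a travelling formation or disperses.
\item For any $\eta^\infty$, if $d$ is bounded, then the singular distances are bounded above and away from zero, all differences of velocities tend to zero, and every limit point of $(\eta,z)$ is the shape of a travelling formation.
\item If the solution disperses and $r\psi_e(r)\to0$ as $r\to\infty$, then $d(t)=O(\sqrt{t\log t})$ and the position of every agent is $o(t)$.
\end{enumerate}
\end{theorem}

By the last statement, when the attraction decays, drivers that break up the herd cannot keep any part of it moving at a nonzero mean velocity.

\subsection{Thresholds for friction and cohesion}

Condition \eqref{friction} involves neither the kernels nor the number of agents. It cannot be relaxed, even to equality.

\begin{theorem}\label{T2}
Let $f_e(r)=r^{-2}$ and $M=1$, and suppose that $N=1$ or that $\psi_e$ is regular. In the pursuit mode, every nondispersing solution converges to a travelling formation if and only if \eqref{friction} holds.

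If $\kappa(\nu_e-\nu_d)>\nu_e\nu_d^2$, there is a circular motion with angular velocity $\omega$, where
\[
\omega^2=\kappa(1-\nu_d/\nu_e)-\nu_d^2 .
\]
If in addition $N=1$, the data whose solutions converge to a travelling formation have measure zero.
\end{theorem}

The next result tells when dispersal is possible.

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T1}, let $f_e(r)=r^{-2}$ and $N\ge2$, and suppose that $\chi=\lim_{r\to\infty}r^2\psi_e(r)\in[0,\infty]$ exists.
\begin{enumerate}
\item If $\chi>N^2/(N-1)$, then $d$ is bounded along every solution.
\item If $\chi<N^2/(N-1)$ and $\psi_e$ is a rational function, then some solutions disperse. For $M=1$, their initial data contain a nonempty open set.
\end{enumerate}
\end{theorem}

The threshold grows linearly in $N$. The reason is that one stray evader shifts the barycenter, so the drivers stand between it and the rest of the herd and push both away. The kernels \eqref{kz} have $\chi=0.1$, so they admit dispersal for every $N\ge2$.

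\subsection{Uniform bounds under time-dependent controls}

\begin{theorem}\label{T4}
Let $M=1$ and $\nu_d=\nu_e=\nu$. Suppose that $N=1$ or that $r^2\psi_e(r)\to\infty$ as $r\to\infty$. As $r\to0$, suppose that $rf_e(r)\to\infty$ and, in the singular case, $r\psi_e(r)\to-\infty$. For some $\kappa>0$, let $\mathcal K$ be a compact subset of the disc
\begin{equation}\label{disc}
(\kappa^p-\kappa)^2+(\kappa^c)^2<\nu^2\kappa^p .
\end{equation}
Then there is $C$ with the following property. For all measurable controls with values in $\mathcal K$, every solution is global, and from some time on all singular distances lie in $[1/C,C]$ and all $|\dot z_i|\le C$.
\end{theorem}

For $\kappa^p\equiv\kappa$ the condition is $\sup_t|\kappa^c(t)|<\nu\sqrt\kappa$. Thus the bound found in \cite{KZ} for constant circumvention remains valid under arbitrary switching. Remark \ref{r:td} shows that the constant is optimal.

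\section{Proofs of the asymptotic results}\label{s:proofs}

The letters $c,C$ denote positive constants independent of time.

\subsection{The hidden energy}

On $(\R^2)^N$ we use the inner product $\langle p,q\rangle=\frac1N\sum p_i\cdot q_i$, with norm $\|\cdot\|$. Gradients and Hessians in $z$ refer to it. We write $q_c=\frac1N\sum q_i$ and $\one x=(x,\dots,x)$, so that $\langle\one x,q\rangle=x\cdot q_c$. Put $\varphi(r)=\int_r^1sf_e(s)\,ds$ and
\[
W(z)=\frac1{N^2}\sum_{i<k}w(|z_i-z_k|),\qquad
U(z,\eta)=\frac1{NM}\sum_{i,j}\varphi(|z_i-\eta_j|)+W(z).
\]
With $y=u_{dc}$ and $g=\kappa^pz_c-\kappa^cz_c^\perp$, system \eqref{model} gives
\begin{equation}\label{frame}
\ddot y+\nu_d\dot y=g,\qquad \ddot z+\nu_e\dot z+\nabla U=-\one(\ddot y+\nu_e\dot y).
\end{equation}

We treat two cases at once: the pursuit mode with any $M$, and the feedback of Section \ref{s:feed}, where $M=1$ and $\eta\equiv0$. In both, $g=\nabla P(z_c)$ for an analytic $P$ with $P(x)\ge\kappa|x|^2/4$ and $|\nabla P(x)|\le C|x|$. In the pursuit mode, $P(x)=\kappa|x|^2/2$. Define
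\[
a=\ddot y,\qquad \rho=\nu_e/\nu_d,\qquad \sigma=\rho-1,\qquad V(z,\eta)=U(z,\eta)+\rho P(z_c).
\]
Since $\dot y=(\nabla P(z_c)-a)/\nu_d$, the acceleration $a$ can replace $\dot y$ as a state variable. Then \eqref{frame} is equivalent to
\begin{equation}\label{red}
\ddot z+\nu_e\dot z+\nabla V=\sigma\one a,\qquad \dot a+\nu_da=D^2P(z_c)\dot z_c .
\end{equation}
Travelling formations correspond to $\nabla V_d(\eta)=0$ and $\nabla V(z,\eta)=0$, and their velocity is $\nabla P(z_c)/\nu_d$.

For $\beta>0$, consider the energy
\[
E=\tfrac12\|\dot z\|^2+V(z,\eta)+\tfrac\beta2|a|^2 .
\]
By \eqref{red},
\begin{equation}\label{Edot}
\dot E=-\mathcal D+\partial_\eta U\cdot\dot\eta,\qquad
\mathcal D=\nu_e\|\dot z\|^2-a\cdot\big(\sigma I+\beta D^2P(z_c)\big)\dot z_c+\beta\nu_d|a|^2 .
\end{equation}
As $|\dot z_c|\le\|\dot z\|$, we have $\mathcal D\ge c(\|\dot z\|^2+|a|^2)$ whenever
\begin{equation}\label{beta}
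\sup_x|\sigma I+\beta D^2P(x)|^2<4\beta\nu_e\nu_d
\end{equation}
in operator norm. Condition \eqref{friction} reads $\sigma\kappa<\nu_e\nu_d$. In the pursuit mode it implies \eqref{beta}, with $\beta=|\sigma|/\kappa$ if $\sigma\ne0$ and with any small $\beta$ if $\sigma=0$.

\subsection{Global well-posedness}

We use the inequality of \L ojasiewicz \cite{Loj}: if $\Phi$ is real analytic near a critical point $q^*$, there is $\theta\in(0,\frac12]$ such that $|\Phi-\Phi(q^*)|^{1-\theta}\le C|\nabla\Phi|$ near $q^*$. The following variant of \cite{HJ,CJ} will serve for both groups of agents.

\begin{lemma}\label{L:loj}
Let $\Phi$ be analytic near a closed ball $\Gamma$ centered at a critical point $q^*$, and let $\beta,\gamma>0$. Let $q,a$ be smooth curves with $q(t_n)\to q^*$ for some $t_n\to\infty$. Put $\mathcal E=\frac12|\dot q|^2+\Phi(q)+\frac\beta2|a|^2$. Suppose that at all large times with $q(t)\in\Gamma$,
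\[
|\ddot q+\nabla\Phi(q)|\le C(|\dot q|+|a|+e^{-\gamma t}),\qquad
\dot{\mathcal E}\le-c(|\dot q|^2+|a|^2)+Ce^{-2\gamma t},
\]
and that $(\dot q,a,\Phi(q))\to(0,0,\Phi(q^*))$ as $t\to\infty$ through these times. Then $q(t)\to q^*$ and $\int_t^\infty(|\dot q|+|\ddot q|)=O(t^{-\theta})$. This integral decays exponentially if $\theta=\frac12$.
\end{lemma}

\begin{proof}
Shrink $\Gamma$ so that the \L ojasiewicz inequality holds on it, and set
\[
Q=|\dot q|+|a|+|\nabla\Phi(q)|+e^{-\gamma t},\qquad
H=\mathcal E-\Phi(q^*)+\delta\nabla\Phi(q)\cdot\dot q+Ae^{-2\gamma t}.
\]
At the times considered,
\[
\tfrac{d}{dt}(\nabla\Phi\cdot\dot q)\le-\tfrac12|\nabla\Phi|^2+C(|\dot q|^2+|a|^2+e^{-2\gamma t}).
\]
Taking $\delta$ small and then $A$ large gives $\dot H\le-cQ^2$. Since $Q$ is bounded and $|H|\le|\Phi-\Phi(q^*)|+CQ^2$, we also have $|H|^{1-\theta}\le CQ$.

On an interval $[s,\tau]$ of such times, $H$ is strictly decreasing, and the derivative of $\operatorname{sgn}(H)|H|^\theta$ is at most $-cQ$ wherever $H\ne0$. Hence
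\[
\int_s^\tau Q\le C\big(|H(s)|^\theta+|H(\tau)|^\theta\big).
\]
The right side tends to zero as $s\to\infty$, uniformly in $\tau$. Therefore, for large $n$, the curve cannot leave $\Gamma$ after $t_n$, and it converges to $q^*$. Then $H$ decreases to $0$ and $\dot H\le-cH^{2-2\theta}$. So $H=O(1/t)$, with exponential decay if $\theta=\frac12$. Finally, $|\dot q|+|\ddot q|\le CQ$ and $\int_t^\infty Q\le CH(t)^\theta$.
\end{proof}

\begin{lemma}\label{L:drv}
Every solution of \eqref{drivers} is global, keeps the drivers uniformly separated, and tends to a critical point $\eta^\infty$. The convergence is exponential if $\eta^\infty$ is nondegenerate. The function $\varepsilon=|\dot\eta|+|\ddot\eta|$ is bounded, and $\int_0^\infty\varepsilon(t)\log(2+t)\,dt<\infty$.
\end{lemma}

\begin{proof}
By (A1), $V_d$ tends to $+\infty$ at collisions and at infinity. The function $\frac12|\dot\eta|^2+V_d$ has derivative $-\nu_d|\dot\eta|^2$, so the orbit is precompact. LaSalle's principle gives $\dot\eta\to0$ and $\nabla V_d\to0$, and hence $V_d(\eta(t))$ converges. Apply Lemma \ref{L:loj} with $a=0$ at a limit point. Summing its estimate over dyadic intervals gives the integral bound.

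Near a nondegenerate critical point, $|\nabla V_d|$ is comparable to the distance from its orbit under rotations, and $|V_d-V_d(\eta^\infty)|$ is at most a multiple of the squared distance. So $\theta=\frac12$.
\end{proof}

The term $\partial_\eta U\cdot\dot\eta$ in \eqref{Edot} contains the singular force of the drivers, which the energy does not control. We remove it by measuring the velocity of an evader relative to a nearby driver.

\begin{lemma}\label{L:en}
Assume \eqref{beta}, and put $Y(t)=\int_0^t\mathcal D$ and
\[
K=1+\|\dot z\|^2+|a|^2+|z_c|^2+W+\sum_{i,j}\varphi^+(|z_i-\eta_j|).
\]
Every solution is global, $V$ is bounded above along it, and
\begin{equation}\label{bounds}
K+Y\le C\log(2+t),\qquad K\le C\log(2+d),\qquad d\le d(0)+C\sqrt{tY}.
\end{equation}
If the solution does not disperse, there is a number $E_\infty$ with the following property. Whenever $t_n\to\infty$ and $d(t_n)$ is bounded, a subsequence of $(z,\dot z,a)(t_n)$ tends to a collision-free state $(z^*,0,0)$ with
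\[
\nabla V(z^*,\eta^\infty)=0,\qquad V(z^*,\eta^\infty)=E_\infty .
\]
Here collision-free means that the singular distances are positive.
\end{lemma}

\begin{proof}
Let $h$ be a smooth function on $\R^2$ that equals $1$ near the origin and is supported in a disc of radius less than half the minimal separation of the drivers. Set
\[
B(t,x)=\sum_jh(x-\eta_j(t))\,\dot\eta_j(t),\qquad \mathbf B=(B(t,z_i))_i,\qquad \widetilde E=E-\langle\dot z,\mathbf B\rangle .
\]
Then $|B|+|D_xB|+|\partial_tB|\le C\varepsilon$, and $B=\dot\eta_j$ on a disc of fixed radius around $\eta_j$. From \eqref{red} and \eqref{Edot},
\[
\frac{d\widetilde E}{dt}+\mathcal D=\big[\partial_\eta U\cdot\dot\eta+\langle\nabla U,\mathbf B\rangle\big]
+\langle\nu_e\dot z+\one(\rho\nabla P-\sigma a),\mathbf B\rangle-\langle\dot z,\dot{\mathbf B}\rangle .
\]
The last two terms are $O(\varepsilon K)$. The absolute value of the bracket is at most
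\[
\sum_{i,j}|\varphi'(|z_i-\eta_j|)|\,|B(t,z_i)-\dot\eta_j|+\sum_{i<k}|w'(|z_i-z_k|)|\,|B(t,z_i)-B(t,z_k)| .
\]
The terms of the first sum vanish near the singularity, so this sum is $O(\varepsilon)$. The second is $O(\varepsilon(1+W))$ by (A2). Thus $F=\widetilde E+Y$ satisfies $|\dot F|\le C\varepsilon K$.

By (A1), $\varphi(r)\ge\varphi^+(r)-C\log(2+r)$. Also $|z_i-\eta_j|\le d+|z_c|+C$. Using the quadratic growth of $P$ and the boundedness of $B$, we get
\begin{equation}\label{lower}
\widetilde E\ge cK-C\log(2+d).
\end{equation}
The last bound in \eqref{bounds} is the Cauchy--Schwarz inequality. It gives
$\log(2+d)\le C\log(2+t)+C\log(2+Y)$, and therefore
\[
F+C_1\log(2+t)\ge cK+\tfrac12Y,\qquad |\dot F|\le C\varepsilon\,\big(F+C_1\log(2+t)\big)
\]
for some $C_1$. By Gronwall's inequality and Lemma \ref{L:drv}, $F$ is bounded above on the maximal interval of existence. This proves the first bound in \eqref{bounds}, and \eqref{lower} gives the second. Moreover, $V\le\widetilde E+C\le F+C$. Bounds on $K$ and $d$ confine the state to a compact collision-free set, so the solution is global.

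Now $\varepsilon K$ is integrable, so $F$ has a finite limit. If the solution does not disperse, \eqref{lower} bounds $\widetilde E$ below along a sequence of times tending to infinity. The increasing function $Y$ is then bounded, and $\widetilde E$ has a finite limit $E_\infty$.

Let $d(t_n)$ be bounded. By \eqref{bounds}, a subsequence of the states has a collision-free limit. By continuous dependence, the solutions shifted by $t_n$ converge on a short time interval to a solution of \eqref{red} with $\eta\equiv\eta^\infty$. Since $\mathcal D$ is integrable, this solution has $\dot z\equiv0$ and $a\equiv0$. Hence $\nabla V=0$ and $V=E_\infty$ at the limit point.
\end{proof}

\subsection{Asymptotic behaviors}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemmas \ref{L:drv} and \ref{L:en} give global existence, the convergence of $\eta$, and statement (2).

For (1), suppose that the solution does not disperse, and take a limit point $z^*$ from Lemma \ref{L:en}. Let $\Phi=V(\cdot,\eta^\infty)$, and let $\Gamma$ be a small ball around $z^*$. On $\Gamma$, Lemma \ref{L:drv} gives $\nabla V(\cdot,\eta(t))=\nabla\Phi+O(e^{-\gamma t})$ for some $\gamma>0$. Thus \eqref{red} yields $\dot{\mathcal E}=-\mathcal D+O(e^{-\gamma t}\|\dot z\|)$, and both inequalities of Lemma \ref{L:loj} hold with $q=z$. Its remaining hypothesis follows from the last part of Lemma \ref{L:en}. So $(z,\dot z,a)\to(z^*,0,0)$, and every velocity tends to $\nabla P(z_c^*)/\nu_d$.

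For (3), the bound on $d$ follows from \eqref{bounds}, which also gives $|z_i|=o(t)$ and $|\dot y|\le C\sqrt{\log(2+t)}$. It remains to show that $y(t)=o(t)$. Put $Y_n=Y(n+1)-Y(n)$. The integers $n\le T$ with $Y_n>1$ number $O(\log T)$, so their intervals contribute $o(T)$ to $y(T)$.

Suppose that $Y_n\le1$. Join two of the points $0,z_1(n),\dots,z_N(n)$ when their distance is less than $d(n)/N$. The resulting graph is disconnected. Let $J$ be a component not containing $0$, and let $z_J$ be the mean position of its evaders. During $[n,n+1]$ each $z_i$ moves by at most $C$. Since $d(n)\to\infty$, the forces exerted on $J$ by the other agents are $o(1)$. The internal forces cancel, so \eqref{frame} gives
\[
\ddot z_J+\nu_e\dot z_J+a+\nu_e\dot y=o(1)\quad\text{on }[n,n+1].
\]
Integrate against a translate of a fixed smooth function of integral one, compactly supported in $(0,1)$, and integrate $\ddot z_J$ by parts. As the oscillation of $\dot y$ is at most $\int_n^{n+1}|a|$, we obtain $\sup_{[n,n+1]}|\dot y|\le C\sqrt{Y_n}+o(1)$. Finally, $\sum_{n\le T}\sqrt{Y_n}=O(\sqrt{T\log T})$.
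\end{proof}

\subsection{The threshold for friction}

\begin{lemma}\label{L:un}
Let $M=1$. At a critical point $z$ of $V$, define for $s\ge0$ the symmetric operator
\[
T(s)\zeta=D^2V(z)\zeta+(s^2+\nu_es)\zeta-\frac{\sigma s}{s+\nu_d}\,\one D^2P(z_c)\zeta_c .
\]
Call $z$ \emph{unstable} if $\langle T(s)\zeta,\zeta\rangle<0$ for some $s\ge0$ and some $\zeta$. This includes every critical point at which $D^2V$ has a negative direction. The data whose solutions converge to formations with unstable shapes have measure zero.
\end{lemma}

\begin{proof}
The operator $T(s)$ is positive definite for large $s$. At an unstable point it is therefore singular for some $s>0$. If $T(s)\zeta=0$, then $e^{st}\big(\zeta,\ s\zeta,\ sD^2P\zeta_c/(s+\nu_d)\big)$ solves the linearization of \eqref{red}. So the derivative of the time-one map has an eigenvalue greater than $1$.

By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, such a fixed point has a neighborhood $O$ in which all points whose forward orbits stay in $O$ lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover the unstable equilibria. A solution converging to one of them is eventually on one of the countably many submanifolds at integer times. The iterates of the time-one map are local diffeomorphisms where defined, so the preimages of these submanifolds are null sets.
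\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Sufficiency is Theorem \ref{T1}. For necessity we may take $N=1$, because in the regular case evaders with identical initial states move as one evader.

Suppose that $\sigma\kappa>\nu_e\nu_d$. Insert $z=re^{\ii\omega t}$ and $a=\ii\omega\kappa z/(\nu_d+\ii\omega)$ into \eqref{red}. The second equation holds, and the first becomes
\[
-\omega^2+\ii\nu_e\omega+\rho\kappa-\sigma\kappa\,\frac{\omega^2+\ii\nu_d\omega}{\omega^2+\nu_d^2}=r^{-2}.
\]
The imaginary part vanishes for the stated $\omega\ne0$. The real part then reads $r^{-2}=\kappa/\rho+(1+\rho)\nu_d^2$, which determines $r$. This gives the circular motion. The travelling formations have $|z|=r_0:=(\rho\kappa)^{-1/2}$. They are all unstable, since
\[
\langle T(s)z^\perp,z^\perp\rangle=r_0^2\,s\Big(s+\nu_e-\frac{\sigma\kappa}{s+\nu_d}\Big)<0
\]
for small $s>0$. Lemma \ref{L:un} applies.

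Suppose now that $\sigma\kappa=\nu_e\nu_d$. Write $z=re^{\ii\vartheta}$, $\omega=\dot\vartheta$ and $a=(a_1+\ii a_2)e^{\ii\vartheta}$. Then
\begin{align*}
\ddot r-r\omega^2+\nu_e\dot r+\rho\kappa r-r^{-1}&=\sigma a_1,&
\dot a_1-\omega a_2+\nu_da_1&=\kappa\dot r,\\
r\dot\omega+2\dot r\omega+\nu_er\omega&=\sigma a_2,&
\dot a_2+\omega a_1+\nu_da_2&=\kappa r\omega .
\end{align*}
With $\beta=\sigma/\kappa$ we still have $\mathcal D\ge0$. The equilibrium $(r,\dot r,\omega,a_1,a_2)=(r_0,0,0,0,0)$ is a strict minimum of $E$, so it is Lyapunov stable.

The linearization splits into two blocks. The block in $(r,\dot r,a_1)$ has characteristic polynomial $s^3+(\nu_e+\nu_d)s^2+2\rho\kappa s+2\rho\kappa\nu_d$, whose roots have negative real parts. The block in $(\omega,a_2)$ has eigenvalues $-(\nu_e+\nu_d)$ and $0$, with kernel vector $(1,\kappa r_0/\nu_d)$. The center manifold theorem gives a locally invariant $C^2$ curve through the equilibrium, parametrized by $\omega$, on which $\dot\omega=O(\omega^2)$.

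By stability, a solution starting on this curve with small $\omega(0)>0$ remains on it. Then $\omega(t)\ge(\omega(0)^{-1}+Ct)^{-1}$, so $\vartheta(t)\to\infty$ while $r$ stays near $r_0$. Thus $z(t)$ has no limit.
\end{proof}

\subsection{The threshold for cohesion}

If $f_e=r^{-2}$ and $\psi_e$ is rational, the critical set of $V(\cdot,\eta)$ is semialgebraic, for either choice of $P$. A semialgebraic set is a finite union of connected analytic manifolds \cite[Section 2.9]{BCR}, and $V$ is constant on each of them. Hence \emph{$V(\cdot,\eta)$ has finitely many critical values}. The same holds for $U(\cdot,\eta)$.

\begin{proof}[Proof of Theorem \ref{T3}]
(1) Choose $\chi'$ with $N^2/(N-1)<\chi'<\chi$. Then $w(r)\ge\chi'\log(1+r)-C$. Take two evaders at distance $d$. Every other evader is at distance at least $d/2$ from one of them, so at least $N-1$ pairs are that far apart. Since $w\ge0$ and $\varphi(r)=-\log r$,
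\begin{equation}\label{coercive}
V\ge\Big(\frac{N-1}{N^2}\chi'-1\Big)\log(1+d)-\log(1+|z_c|)+\frac{\rho\kappa}4|z_c|^2-C\ge c\log(1+d)-C .
\end{equation}
By Lemma \ref{L:en}, $V$ is bounded above, and so is $d$.

(2) Let $\eta$ rest at a minimizer of $V_d$, so that $E$ is nonincreasing. Fix a unit vector $\bn$ and distinct points $x_2,\dots,x_N$. Put $z_1=(N-1)\lambda\bn$ and $z_i=x_i-\lambda\bn$ for $i\ge2$. Then $z_c$ does not depend on $\lambda$, and
\[
V=\Big(\frac{N-1}{N^2}\chi-1+o(1)\Big)\log\lambda\longrightarrow-\infty\qquad(\lambda\to\infty).
\]
Taking $\dot z=0$ and $a=0$, we find data with $E(0)$ below every critical value. By Lemma \ref{L:en}, such solutions disperse. For $M=1$ this is an open condition on the data.
\end{proof}

\subsection{Time-dependent controls}\label{s:td}

\begin{proof}[Proof of Theorem \ref{T4}]
The constants in this proof do not depend on the solution. By \eqref{frame}, $\ddot z+\nu\dot z+\nabla U=-\one g$. The function
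\[
L_0=\tfrac12\|\dot z\|^2+U+\tfrac\kappa2|z_c|^2+\tfrac\nu2\langle z,\dot z\rangle+\tfrac{\nu^2}4\|z\|^2
\]
has derivative
\[
\dot L_0=-\tfrac\nu2\|\dot z\|^2+(\kappa z_c-g)\cdot\dot z_c-\tfrac\nu2\kappa^p|z_c|^2-\tfrac\nu2\langle z,\nabla U\rangle .
\]
Since $|\kappa z_c-g|^2=((\kappa^p-\kappa)^2+(\kappa^c)^2)|z_c|^2$, condition \eqref{disc} bounds the first three terms by $-c(\|\dot z\|^2+|z_c|^2)$.

Write $r_{ik}=|z_i-z_k|$, and let $\psi_e^\pm$ be the positive and negative parts of $\psi_e$. Define
\[
S=\sum_i|z_i|f_e(|z_i|)+\sum_{i<k}r_{ik}\psi_e^-(r_{ik}),\quad
A_m=\sum_{i<k}r_{ik}^m\psi_e^+(r_{ik}),\quad
G=N\sum_i|z_i|+\sum_{i<k}r_{ik}.
\]
In the regular case the repulsion between evaders is bounded, and we omit the sums over pairs from $S$ and $G$. By (A1) and (A2),
\[
-\langle z,\nabla U\rangle=\frac1N\sum_i|z_i|^2f_e(|z_i|)-\frac1{N^2}\sum_{i<k}r_{ik}^2\psi_e(r_{ik})\le C(1+S)-\frac{A_2}{N^2}.
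\]

The force of the driver on the $i$-th evader has direction $z_i/|z_i|$, and $\partial_{z_i}G\cdot z_i/|z_i|\ge1$. In the singular case, the monotonicity of $x\mapsto x/|x|$ also gives
$(\partial_{z_i}G-\partial_{z_k}G)\cdot(z_i-z_k)/r_{ik}\ge2$. As $G$ is convex with bounded gradient, it follows that
\[
\ddot G\ge\sum_i\partial_{z_i}G\cdot\ddot z_i\ge cS-C(1+A_1+\|\dot z\|+|z_c|).
\]
For every $\delta>0$ we have $A_1\le\delta A_2+C_\delta$. Hence, for a large fixed $\mu$, Young's inequality shows that $L=L_0-\mu\dot G$ satisfies
\[
\dot L\le C-c\big(\|\dot z\|^2+|z_c|^2+S+A_2\big).
\]
By the assumptions on the kernels, the right side is at most $-1$ outside a compact collision-free set. Let $L_*$ be the maximum of $L$ on that set. Since $|\dot G|\le C\|\dot z\|$, the sublevel sets of $L$ are compact and collision-free. Every solution is therefore global, enters $\{L\le L_*\}$, and stays there.
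\end{proof}

\begin{remark}\label{r:td}
The proof needs \eqref{disc} only for large $|z_c|$. It therefore covers the bounded pursuit kernels $f_d\to\gamma_m>0$ of \cite{KZ}, with $\gamma_m\kappa^p$ in place of $\kappa^p$.

For optimality, take $N=1$ and constant controls with $\kappa^p=\kappa$ and $|\kappa^c|>\nu\sqrt\kappa$. The Lyapunov function $\frac12|\dot z|^2+U+\frac\kappa2|z|^2-\frac{\kappa^c}\nu z^\perp\cdot\dot z$ of \cite{KZ} has derivative $-\nu|\dot z-\frac{\kappa^c}\nu z^\perp|^2$. A precompact orbit would accumulate on a circle with $\kappa-f_e(r)=(\kappa^c/\nu)^2$, which is impossible.
\end{remark}

\section{Feedback control to steer the herd}\label{s:feed}

In this section $M=1$ and $f_e(r)=r^{-2}$.

\subsection{A feedback based on the barycenter}

Fix a unit vector $\bn$, the desired direction, and gains $0<\bar\kappa\le\kappa/4$. With $z_c=u_{ec}-u_{d1}$ and $\ell=(1+|z_c|^2)^{1/2}$, we use
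\begin{equation}\label{feedback}
\kappa^c=\bar\kappa\,\frac{\bn\cdot z_c^\perp}{\ell},\qquad
\kappa^p=\kappa-\bar\kappa\,\frac{\bn\cdot z_c}{\ell}\Big(2+\frac1{\ell^2}\Big).
\end{equation}
These controls satisfy $|\kappa^c|\le\bar\kappa$ and $|\kappa^p-\kappa|\le2\bar\kappa$, so $\kappa^p>0$. The first formula is the circumvention law of \cite[Section 5.1]{KZ}, with the target at infinity and a smoothed denominator. The correction in $\kappa^p$ makes the force a gradient: $g=\nabla P(z_c)$, where
\[
P(x)=\frac\kappa2|x|^2-\bar\kappa\,\frac{|x|^2\,\bn\cdot x}{(1+|x|^2)^{1/2}} .
\]
We have $\kappa|x|^2/4\le P\le3\kappa|x|^2/4$, $D^2P(0)=\kappa I$, and $|D^2P-\kappa I|\le C\bar\kappa$ with an absolute constant. Under \eqref{friction}, there is therefore $\bar\kappa_0(\kappa,\nu_d,\nu_e)\in(0,\kappa/4]$ such that \eqref{beta} holds for all $\bar\kappa\le\bar\kappa_0$.

We call a solution \emph{guided} if it converges to a travelling formation whose velocity is a positive multiple of $\bn$.

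\begin{theorem}\label{T5}
Assume \eqref{friction}, $0<\bar\kappa\le\bar\kappa_0$, and one of the following conditions.
\begin{itemize}
\item[(a)] $N\ge2$, $\psi_e$ is rational with $\chi>N^2/(N-1)$, and $\kappa\nu_e/\nu_d$ is less than a positive constant depending only on $N$ and $\psi_e$.
\item[(b)] $N\ge1$ is arbitrary, and for some $\alpha,\Lambda>0$ and $\alpha_0\ge0$,
\[
r^2\psi_e(r)\ge\alpha r^2-2\alpha_0,\quad \psi_e(r)+\tfrac r2\psi_e'(r)\le\Lambda\quad(r>0),
\qquad \frac{\kappa\nu_e}{\nu_d}<\frac{\alpha^2}{\Lambda(1+\alpha_0)^2}.
\]
\end{itemize}
Then, under \eqref{feedback}, the solution is guided for almost every initial state.

For $\psi_e\equiv\alpha$, the bound $\kappa\nu_e/\nu_d<\alpha$ in {\rm(b)} is sharp. If $N\ge2$ and $\kappa\nu_e/\nu_d>\alpha$, the solutions from a nonempty open set of data converge to formations at rest.
\end{theorem}

Condition (b) includes $\psi_e=\alpha-2\alpha_0r^{-2}$, the combination of quadratic attraction and Newtonian repulsion used in \cite{CK}, with $\Lambda=\alpha$. The same feedback then works for herds of every size, including almost all states in which the driver starts inside the herd.

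For the weakly cohesive kernels \eqref{kz}, the energy is unbounded below. The driver can still guide the herd if it starts far enough away.

\begin{theorem}\label{T6}
Let $N$, $\nu_d$, $\nu_e$ be arbitrary, and suppose that $w(r)\to\infty$ as $r\to\infty$, as for \eqref{kz}. For every $C_0$ there is $R_0$ with the following property. Let $R\ge R_0$, $\kappa=R^{-2}$ and $\bar\kappa=\kappa/4$. Then almost every initial state with
\[
W+d+\max_i|\dot u_{ei}|\le C_0,\qquad R/2\le|u_{ec}-u_{d1}|\le2R,\qquad|\dot u_{d1}|\le1/R
\]
gives a guided solution under \eqref{feedback}.
\end{theorem}

\subsection{Instability of the unwanted formations}

\begin{lemma}\label{L:dir}
Let $z$ be a critical point of $V$ with $z_c\ne0$. Either its velocity is a positive multiple of $\bn$, or it is unstable.
\end{lemma}

\begin{proof}
The potential $U$ is invariant under rotations, so
\[
V(e^{\ii\vartheta}z)=\text{const}-\rho\bar\kappa\,|z_c|^2\ell^{-1}\,\bn\cdot(e^{\ii\vartheta}z_c).
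\]
The derivative at $\vartheta=0$ vanishes, which gives $z_c=\pm|z_c|\bn$. With the plus sign, the velocity is $\kappa^pz_c/\nu_d$. With the minus sign, the second derivative is negative. It equals $\langle D^2Vz^\perp,z^\perp\rangle$ because $\nabla V=0$.
\end{proof}

The remaining critical points form the set
\[
\mathcal S=\{z:\ z_c=0,\ \nabla U(z)=0\},
\]
which does not depend on the gains. In these states the herd surrounds the driver and nothing moves. As in Earnshaw's theorem in electrostatics, their instability comes from the harmonicity of the logarithm. A translation alone need not lower the energy, because the pursuit force opposes it. We combine it with a deformation of the herd.

\begin{lemma}\label{L:earn}
Let $z\in\mathcal S$ and $m=\frac1N\sum|z_i|^{-4}$. Suppose that the Laplacian of $x\mapsto w(|x|)$, which is $2\psi_e+r\psi_e'$, is at most $2\Lambda$ at all points $z_i-z_k$ with $i\ne k$. If $\rho\kappa\le\Lambda$ and $\rho\kappa<m/\Lambda$, then $z$ is unstable.
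\end{lemma}

\begin{proof}
In complex notation put $b_i=z_i^{-2}$, so that $m=\|b\|^2$. The Hessian form of $V$ at $z$ is
\[
\mathcal Q(\zeta)=\frac1N\sum_i\operatorname{Re}(b_i\zeta_i^2)+\langle D^2W\zeta,\zeta\rangle+\rho\kappa|\zeta_c|^2 .
\]
For $\tau>0$ and $\lambda\in\{1,\ii\}$, take $\zeta_i^\lambda=\lambda-\tau\bar\lambda\bar b_i$. We sum each term over the two values of $\lambda$, using $\sum_\lambda\lambda^2=0$.

The first term gives $-4\tau m$, and the third gives $2\rho\kappa(1+\tau^2|b_c|^2)$. For a pair $i<k$, the two vectors $\zeta_i^\lambda-\zeta_k^\lambda$ are orthogonal and have length $\tau|b_i-b_k|$. Thus only the Laplacian of $w(|x|)$ enters the second term, which is at most
\[
\frac{2\Lambda\tau^2}{N^2}\sum_{i<k}|b_i-b_k|^2=2\Lambda\tau^2(m-|b_c|^2).
\]
With $\tau=1/\Lambda$ we obtain
\[
\tfrac12\big(\mathcal Q(\zeta^1)+\mathcal Q(\zeta^{\ii})\big)\le\rho\kappa-\frac m\Lambda+\frac{\rho\kappa-\Lambda}{\Lambda^2}|b_c|^2<0.\qedhere
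\]
\end{proof}

\subsection{Proofs of the steering theorems}

\begin{proof}[Proof of Theorem \ref{T5}]
Lemma \ref{L:en} and \eqref{coercive} show that $d$ is bounded. Here $\chi=\infty$ in case (b), and $d=0$ if $N=1$. By the proof of Theorem \ref{T1}(1), every solution converges to a travelling formation. In view of Lemmas \ref{L:un} and \ref{L:dir}, it suffices to show that every point of $\mathcal S$ is unstable.

In case (a), $U$ takes finitely many values on $\mathcal S$, and $V=U$ there. By \eqref{coercive}, $d$ is bounded on $\mathcal S$. The bound on $U$ then keeps the singular distances away from zero, so $\mathcal S$ is compact. We can thus choose one $\Lambda>0$ in Lemma \ref{L:earn}, and one lower bound $m_0>0$ for $m$, for all of $\mathcal S$. The lemma applies when $\rho\kappa<\min(\Lambda,m_0/\Lambda)$.

In case (b), let $z\in\mathcal S$. The identity $\langle z,\nabla U\rangle=0$ gives
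\[
1=\frac1{N^2}\sum_{i<k}r_{ik}^2\psi_e(r_{ik})\ge\alpha\|z\|^2-\alpha_0 .
\]
By Jensen's inequality, $m\ge\|z\|^{-4}\ge\alpha^2/(1+\alpha_0)^2$, so $\rho\kappa<m/\Lambda$. Also $(r^2\psi_e)'\le2\Lambda r$, which forces $\alpha\le\Lambda$ and hence $\rho\kappa\le\Lambda$. Lemma \ref{L:earn} applies again.

For sharpness, let $\psi_e\equiv\alpha$ and $\rho\kappa>\alpha$. Up to a constant,
\[
V=\frac1N\sum_i\Big(\frac\alpha2|z_i|^2-\log|z_i|\Big)+\rho P(z_c)-\frac\alpha2|z_c|^2 .
\]
The set $\mathcal S_0=\{z:z_c=0,\ |z_i|=\alpha^{-1/2}\text{ for all }i\}$ is compact and nonempty, and $V$ has a constant value $V_0$ on it. On a small compact neighborhood $\Gamma$ of $\mathcal S_0$, we have $V>V_0$ off $\mathcal S_0$. Choose $\delta>0$ so that $V\ge V_0+\delta$ on $\partial\Gamma$ and $(V_0,V_0+\delta)$ contains no critical value. A solution starting in the interior of $\Gamma$ with $E<V_0+\delta$ stays in $\Gamma$. It converges to a point of $\mathcal S_0$, where the velocity is zero.
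\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
The constants below do not depend on $R$. Take $\beta=R^2$. The left side of \eqref{beta} is bounded, so \eqref{beta} holds for large $R$, and $E$ is nonincreasing. Initially $|a|=|\nabla P-\nu_d\dot y|\le C/R$, and $|z_i|\ge R/4$ for large $R$. Hence
\[
V(z(t))\le E(0)\le C_1-\log R .
\]
If $N\ge2$ and $0<d\le R$, then with $s=|z_c|/R$,
\[
V\ge-\log R-\log(1+s)+\frac\rho4s^2+\frac{w(d)}{N^2}\ge-\log R-C_2+\frac{w(d)}{N^2}.
\]
Choose $d_1>C_0$ with $w(d_1)>N^2(C_1+C_2)$, and take $R\ge d_1$. Then $d(t)$ never reaches $d_1$, which is also trivially true for $N=1$. By the proof of Theorem \ref{T1}(1), the solution converges to a travelling formation.

Moreover, $-\log(|z_c|+d_1)\le V\le C_1-\log R$. For large $R$ this gives $|z_c|\ge Re^{-C_1}-d_1>0$ at all times. The limit is therefore not in $\mathcal S$, and Lemmas \ref{L:un} and \ref{L:dir} conclude the proof.
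\end{proof}

\section{Conclusions and open problems}\label{s:con}

Pursuit of the barycenter was adopted in \cite{KZ} as a simplifying rule. It gives the many-agent model an energy, which determines the asymptotic motion and identifies the thresholds for friction and cohesion. The following questions are not settled here.

\subsection{Degenerate cases}
If $\eta^\infty$ is degenerate and the herd stays bounded, the velocities align, but we have not proved that the herd has a single limiting shape. Theorem \ref{T3} also leaves out the value $\chi=N^2/(N-1)$.

\subsection{Circumvention and individual frictions}
A rotating herd dissipates energy through its internal motion, and our argument does not give convergence under a constant $\kappa^c\ne0$. It also uses a common friction within each group. Theorem \ref{T4} is limited to one driver and equal frictions.

\subsection{Feedback with several drivers}
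For $M\ge2$, a feedback acts on the shape of the drivers as well, so \eqref{drivers} is no longer closed. It is open whether a bounded cooperative law can retain the energy structure, and whether it can guide a weakly cohesive herd faster than one driver does.

\end{document}
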